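# On the sample complexity of PAC learning polytopes against log-concave distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that PAC learning intersections of $k$ halfspaces in $\mathbf{R}^d$ takes

$$\Theta\left(\frac{dk\log\log k}{\epsilon}+\frac1\epsilon\log\frac1\delta\right)$$

examples against the uniform distribution on the solid unit ball, and against every other log-concave distribution, whenever $k\le 2^{d^{1/9}}$. The constants are absolute.

## 1 Introduction

A learner in the PAC model [Val84] sees independent random points from a distribution $D$, each labeled by whether it lies in an unknown member of a known class $F$. With probability $1-\delta$, it must output a hypothesis whose error under $D$ is less than $\epsilon$. The number of examples this takes is the sample complexity. One can ask for it against the worst $D$ or, following Benedek and Itai [BI91], against a particular $D$ that the learner knows.

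Against the worst $D$, the answer is

$$\Theta\left(\frac{\mathrm{VCdim}(F)}{\epsilon}+\frac1\epsilon\log\frac1\delta\right) \tag{1}$$

[EHKV89, Han16]. The hard distributions behind (1) are artificial, and Long [Lon95] asked whether the bound survives for a natural one. He proved that it does for a single halfspace against the uniform distribution, and later gave a matching upper bound [Lon03]. Balcan and Long [BL13] extended both results to log-concave distributions.

For one halfspace, the VC-dimension is essentially the number of parameters, so these results do not say which of the two governs learning against natural distributions. Intersections of $k$ halfspaces separate them. They have about $dk$ parameters, but for $d\ge4$ their VC-dimension is $\Theta(dk\log k)$ [BEHW89, CMK19].

We prove that neither quantity gives the right answer. For every log-concave $D$ and every $k\le2^{d^{1/9}}$, the sample complexity is

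$$\Theta\left(\frac{dk\log\log k}{\epsilon}+\frac1\epsilon\log\frac1\delta\right). \tag{2}$$

So all log-concave distributions are equally hard, up to constants. Each is easier than the worst case by an unbounded factor, and harder than a count of parameters suggests by another unbounded factor. Some limit on $k$ is necessary: for fixed $\epsilon$ and $\delta$, arbitrary convex sets can be learned against a Gaussian from $d^{O(\sqrt d)}$ examples [KOS08].

Both halves of (2) use one geometric fact. For a general distribution, there can be $(1/y)^{\Omega(d)}$ substantially different halfspaces of probability $y$. We show that for a log-concave distribution there are at most $(C\log(1/y))^d/y$. The proof packs small ellipsoids around the centroids of the halfspaces, and bounds their volumes using the slicing theorem of Klartag and Lehec [KL25]. A facet that cuts off probability $1/k$ can therefore be described roughly by $O(d\log\log k+\log k)$ bits.

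For the lower bound, we show that a random polytope does carry this much information, and then count labelings as in [BI91, Lon95]. For the upper bound, a direct count would leave extra factors that grow with $1/\epsilon$. We remove them with a second packing argument, in the space of affine functions, which counts only the halfspaces that meet the error region of an earlier hypothesis.

For the whole range in (2), the best earlier bounds we know of are the upper bound (1) and the single-halfspace lower bound of [BL13]. Our random polytope is of the kind introduced by Nazarov [Naz03]. Klivans, O'Donnell and Servedio [KOS08] used a related construction to prove a $2^{\Omega(\sqrt d)}$ lower bound for convex sets. The observation that a halfspace is determined by its mass and centroid is due to Chow [Cho61], and robust versions are well known (see [DDFS14]). Our covering lemmas are in the spirit of the cap coverings of Bárány and Larman [BL88] and the containers of [BKMS19]. The idea of analyzing a second hypothesis inside the error region of a first is Simon's [Sim15].

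## 2 Definitions

We write $\log x$ for $\max\{1,\ln x\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We identify sets with their indicator functions and make the customary measurability assumptions.

A *halfspace* is a set $\{x:\ell(x)>0\}$, where $\ell$ is a nonconstant affine function on $\mathbf R^d$. Let $\mathrm{POLY}_{d,k}$ be the class of complements of unions of at most $k$ halfspaces. These are the intersections of at most $k$ closed halfspaces, and the class is invariant under invertible affine maps.

Let $\rho_D(P,Q)=D(P\triangle Q)$. The *packing number* $\mathcal M_D(F,\epsilon)$ is the largest number of members of $F$ at pairwise distance at least $\epsilon$. The *sample complexity* $m(F,D,\epsilon,\delta)$ is the least $m$ for which some learner, given $m$ random examples labeled by any $Q\in F$, outputs an $h$ with $\mathbf{Pr}(\rho_D(h,Q)\ge\epsilon)\le\delta$. The learner may depend on $D$, and neither its hypothesis nor its running time is restricted.

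A nonzero finite measure $\nu$ on $\mathbf R^d$ is *log-concave* if it has a density whose logarithm is concave. A distribution is *isotropic* if its mean is $0$ and its covariance matrix is the identity. For a convex set $G$ with $\nu(G)>0$, define

- $\nu_G$ to be $\nu$ conditioned on $G$, which is a log-concave distribution,
- $b_G$ and $\Sigma_G$ to be the mean and covariance matrix of $\nu_G$, and $v(G)=\sqrt{\det\Sigma_G}$, and
- $\|\ell\|_G$ to be the $L^2(\nu_G)$ norm of $\ell$.

By Prékopa's theorem [Pre73], $s\mapsto\nu(G\cap\{\ell\le s\})$ is a log-concave function for every affine $\ell$. The Euclidean unit ball is denoted by $B$.

## 3 The main result

**Theorem 1** *Let $d\ge2$, $k\ge1$ and $0<\epsilon,\delta\le c$, and let $D$ be any log-concave distribution on $\mathbf R^d$. Then*

$$m(\mathrm{POLY}_{d,k},D,\epsilon,\delta)=O\left(\frac{dk\log\log k+k\log k}{\epsilon}+\frac1\epsilon\log\frac1\delta\right).$$

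*If $k\le2^{d^{1/9}}$, then*

$$m(\mathrm{POLY}_{d,k},D,\epsilon,\delta)=\Theta\left(\frac{dk\log\log k}{\epsilon}+\frac1\epsilon\log\frac1\delta\right).$$

*All implied constants are absolute.*

The rest of this section proves the covering lemma that both bounds need. Throughout it, $\nu$ is log-concave and $G$ is a convex set of positive measure. We start from two known results.

**Lemma 2 ([LV07, Lemma 5.7], [CW01, Theorem 8])** *There is an absolute constant $C_0\ge1$ such that, if $\ell$ is affine and $\|\ell\|_G=1$, then for all $s>0$,*

$$\nu_G(|\ell|>s)\le e^{1-s}\qquad\text{and}\qquad\nu_G(|\ell|\le s)\le C_0s.$$

For any affine $\ell$, the second inequality gives

$$\nu_G(|\ell|\le s)\ge1/2\quad\Longrightarrow\quad\|\ell\|_G\le2C_0s. \tag{3}$$

In particular, $\|\ell\|_G\le4C_0\int|\ell|\,d\nu_G$ by Markov's inequality.

**Lemma 3 ([KL25])** *The density of $\nu_G$ is at most $C^d/v(G)$.*

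**Lemma 4** *If $W\subseteq G$ is convex and $\nu(W)=y\,\nu(G)>0$, then $v(W)\ge c^dy\,v(G)$. Also, $\|\ell\|_W\le C\log(1/y)\|\ell\|_G$ for every affine $\ell$.*

**Proof:** By Lemma 3, the density of $\nu_W$ is at most $C^d/(y\,v(G))$, so its differential entropy is at least $\ln(C^{-d}y\,v(G))$. The Gaussian maximizes entropy for a given covariance, so this entropy is at most $\ln((2\pi e)^{d/2}v(W))$. This proves the first claim.

For the second, take $\|\ell\|_G=1$ and integrate the bound $\nu_W(|\ell|>s)\le\min\{1,e^{1-s}/y\}$. □

**Lemma 5** *Let $\nu$ be a log-concave distribution, let $0<y\le1/2$, and let $\mathcal H$ be any family of halfspaces of measure exactly $y$. There is a subfamily $\mathcal G\subseteq\mathcal H$ with*

$$|\mathcal G|\le(C\log(1/y))^d/y$$

*such that every $H\in\mathcal H$ has $\nu(G\cap H)\ge0.9y$ for some $G\in\mathcal G$.*

**Proof:** We may assume that $\nu$ is isotropic. For a small absolute constant $\eta$, let

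$$E_H=b_H+\eta\,\Sigma_H^{1/2}B.$$

By Lemma 4, $E_H$ lies in $C\log(1/y)B$ and has volume at least $(c\eta)^dy\,\mathrm{vol}(B)$. So a maximal subfamily $\mathcal G$ with pairwise disjoint ellipsoids has the required size.

Given $H\in\mathcal H$, choose $G\in\mathcal G$ with $E_G\cap E_H\ne\emptyset$. Write $G=\{\ell>0\}$ with $\|\ell\|_G=1$. Since $\ell$ is positive exactly on $G$,

$$\Delta:=\frac1y\int_{G\triangle H}|\ell|\,d\nu=\ell(b_G)-\ell(b_H).$$

Evaluating $\ell$ at a common point of the two ellipsoids gives $\Delta\le\eta(1+\|\ell\|_H)$. Moreover,

$$\|\ell\|_H\le4C_0\int|\ell|\,d\nu_H\le4C_0(1+\Delta).$$

Hence $\Delta\le C\eta$ if $\eta$ is small. By Lemma 2,

$$\nu_G(G\setminus H)\le\nu_G(\ell\le\sqrt\eta)+\Delta/\sqrt\eta\le C\sqrt\eta,$$

which is at most $0.1$ for a suitable $\eta$. □

A halfspace of measure at least $y$ contains one of measure exactly $y$. So when $\mathcal H$ consists of all halfspaces of measure $y$, the conclusion holds for every $H$ with $\nu(H)\ge y$.

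## 4 The lower bound

### 4.1 The $dk\log\log k/\epsilon$ term

We need the following thin-shell estimate.

**Lemma 6 ([GM11])** *If $\nu$ is isotropic and log-concave, and $0<s\le1$, then*

$$\nu\left(\big||x|-\sqrt d\big|\ge s\sqrt d\right)\le Ce^{-cs^3\sqrt d}.$$

The main step is a lower bound on the packing number at a constant scale.

**Lemma 7** *There are absolute constants $c_0>0$ and $k_0$ such that, for every log-concave distribution $\nu$ on $\mathbf R^d$ and all $k_0\le k\le2^{d^{1/9}}$,*

$$\ln\mathcal M_\nu(\mathrm{POLY}_{d,k},c_0)\ge c\,dk\log\log k.$$

**Proof:** Assume that $\nu$ is isotropic. Put $\beta=10^{-4}$ and $a=\beta/k$. Let $t$ be the value that a standard normal variable exceeds with probability $a$, and put $w=t^{-1/2}$. We take $k_0$ large throughout, and $o(1)$ refers to $k\to\infty$, uniformly in $d$ and $\nu$. Thus

$$t^2=(2+o(1))\ln k\le2d^{1/9}\qquad\text{and}\qquad a^3\ge e^{-2t^2}.$$

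Let $g\sim N(0,I/d)$, and write $H_g(s)=\{x:g\cdot x>s\}$ and $H_g=H_g(t)$. By Lemma 6, all $x$ outside a set of measure $a^3$ satisfy $\big||x|/\sqrt d-1\big|\le t^{-2}$. For such $x$, the usual Gaussian tail estimates give

$$\mathbf{Pr}(x\in H_g)\ge a/3,\qquad\mathbf{Pr}(x\in H_g(t-1/t))\le8a,\qquad\mathbf{Pr}(x\in H_g(t+w))\le ae^{2-\sqrt t}. \tag{4}$$

We first show that, for every probability measure $\lambda\le a^{-2}\nu$,

$$\mathbf{Pr}(\lambda(H_g)>19a)\le e^{-d/(18t^6)}. \tag{5}$$

By (4), $\mathbf E\,\lambda(H_g(t-1/t))\le9a$. So the set $Z$ of vectors $g$ with $\lambda(H_g(t-1/t))\le18a$ has probability at least $1/2$. If $|u|\le1/(3t^3)$, then Lemma 2 gives $\lambda(u\cdot x>1/t)\le a^{-2}e^{1-3t^2}\le a$. Hence $\lambda(H_g)\le19a$ whenever $g$ is within distance $1/(3t^3)$ of $Z$. Gaussian concentration now gives (5).

Next we discard atypical halfspaces. Let $\tilde H_g=H_g$ if

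$$a/t\le\nu(H_g)\le19a\qquad\text{and}\qquad\nu(H_g(t+w))\le at^{-9},$$

and let $\tilde H_g=\emptyset$ otherwise. By (4) and Markov's inequality, the last condition fails with probability $o(1)$. Using (5) with $\lambda=\nu$, we get

$$\mathbf E\,\nu(H_g\setminus\tilde H_g)\le a/t+e^{-d/(18t^6)}+19a\cdot o(1)=o(a).$$

For a tuple $\vec g=(g_1,\ldots,g_k)$ of independent copies of $g$, let $A(\vec g)=\bigcup_i\tilde H_{g_i}$. Its complement is in $\mathrm{POLY}_{d,k}$. We always have $\nu(A(\vec g))\le19\beta$, while

$$\mathbf E\,\nu(A(\vec g))\ge(1-a^3)(1-e^{-\beta/3})-o(1)\ge\beta/5.$$

Therefore

$$\mathbf{Pr}\big(\nu(A(\vec g))\ge\beta/10\big)\ge1/190. \tag{6}$$

Say that $\vec g$ *hides* a vector $h$ if $\nu(\tilde H_h\cap A(\vec g))>20\beta\,\nu(\tilde H_h)$. We claim that, for every fixed $h$,

$$\mathbf{Pr}(\vec g\text{ hides }h)\le t^{-d/4}. \tag{7}$$

We may assume that $\tilde H_h\neq\emptyset$. Let $\lambda=\nu_{H_h}$, so that $\lambda\le(t/a)\nu\le a^{-2}\nu$.

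Apply Lemma 5 to $\lambda$ and all halfspaces of $\lambda$-measure $t^{-7}$, and intersect the resulting halfspaces with $H_h$. This gives at most $t^7(C\log t)^d$ convex sets $W$, each with $\nu(W)\ge at^{-8}$. If $\lambda(\tilde H_g)\ge t^{-7}$, then one of these sets has $\nu_W(H_g)\ge0.9$. Since $H_g$ was not discarded, we also have $\nu_W(H_g(t+w))\le1/t$. So $\nu_W(|g\cdot x-t|\le w)\ge1/2$, and (3) yields

$$|\Sigma_W^{1/2}g|\le2C_0w.$$

The density of $g$ is at most $(d/2\pi)^{d/2}$, and $\mathrm{vol}(B)\le(2\pi e/d)^{d/2}$. For fixed $W$, the last event therefore has probability at most $(Cw)^d/v(W)$. Lemma 4 gives $v(W)\ge c^dat^{-8}$. Summing over $W$,

$$\mathbf{Pr}\big(\lambda(\tilde H_g)\ge t^{-7}\big)\le\frac{t^{15}}a\,(Cw\log t)^d\le t^{-d/3}.$$

Also, by (5), the probability that at least $\beta t^7$ indices $i$ have $\lambda(H_{g_i})>19a$ is at most

$$\left(ke^{-d/(18t^6)}\right)^{\beta t^7}\le e^{-\beta dt/20}.$$

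If there are fewer such indices, and no index has $\lambda(\tilde H_{g_i})\ge t^{-7}$, then $\lambda(A(\vec g))\le19ak+\beta=20\beta$. Since $kt^{-d/3}+e^{-\beta dt/20}\le t^{-d/4}$, this proves (7).

Call $\vec g$ *good* if $\nu(A(\vec g))\ge\beta/10$ and $\vec g$ hides an independent $h\sim N(0,I/d)$ with probability at most $t^{-d/5}$. By (6), (7) and Markov's inequality, a random tuple is good with probability at least $1/200$.

Fix a good $\vec g$ and draw a random tuple $\vec h$. Except with probability $2^kt^{-\beta dk/5}$, fewer than $\beta k$ entries of $\vec h$ are hidden by $\vec g$. In that case

$$\nu(A(\vec h)\cap A(\vec g))\le19a(20\beta k+\beta k)=399\beta^2\le\beta/20.$$

If $\vec h$ is also good, then $A(\vec h)$ is at distance at least $\beta/20$ from $A(\vec g)$. Choosing good tuples greedily, we obtain at least $2^{-k}t^{\beta dk/5}/200$ sets at pairwise distance at least $c_0=\beta/20$. Finally, $\ln t\ge\frac12\log\log k$. □

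**Lemma 8** *Under the hypotheses of Theorem 1, if $k\le2^{d^{1/9}}$, then*

$$m(\mathrm{POLY}_{d,k},D,\epsilon,\delta)\ge c\,dk\log\log k/\epsilon.$$

**Proof:** Homogeneous halfspaces require $\Omega(d/\epsilon)$ examples against every isotropic log-concave distribution [BL13, Theorem 13]. By affine invariance, this settles the case $k\le k_0$.

For larger $k$, choose a closed halfspace $S$ with $D(S)=2\epsilon/c_0$. Apply Lemma 7 to $D_S$ with $k-1$ in place of $k$, and intersect the resulting polytopes with $S$. We obtain $M$ members of $\mathrm{POLY}_{d,k}$, where $\ln M\ge c\,dk\log\log k$. They all lie in $S$, and their pairwise $\rho_D$-distances are at least $2\epsilon$.

Choose the target uniformly from among them. If $n$ of the $m$ sample points fall in $S$, then there are at most $2^n$ possible labelings. The hypothesis for each labeling has error less than $\epsilon$ on at most one target. By Markov's inequality, the learner succeeds with probability at most

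$$\frac14+\frac{2^{4mD(S)}}{M}.$$

For this to be at least $1/2$, we need $m\ge c_0\log_2(M/4)/(8\epsilon)$. □

### 4.2 The $(1/\epsilon)\log(1/\delta)$ term

**Lemma 9 ([Lon95, Theorem 8])** *If for every $0<s<1$ there are $P,Q\in F$ with $\rho_D(P,Q)=s$, then $m(F,D,\epsilon,\delta)=\Omega((1/\epsilon)\log(1/\delta))$.*

Since $D$ has a density, parallel halfspaces supply such pairs. Lemmas 8 and 9 give the lower bound in Theorem 1.

## 5 The upper bound

For $K\ge2$, write $\Gamma(K)=d\log\log K+\log K$.

### 5.1 Halfspaces that meet a small set

Lemma 5 counts the ways to cut a small piece out of a given set. The next lemma counts the ways to extend a given piece to a halfspace.

**Lemma 10** *Let $\nu$ be log-concave, let $G$ be convex with $\nu(G)>0$, and let $K\ge2$. There is a family $\mathcal J$ of at most $e^{C\Gamma(K)}$ halfspaces, each of measure at most $K^C\nu(G)$, with the following property. If a halfspace $H$ satisfies*

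$$\nu(H)\le K\nu(G)\qquad\text{and}\qquad\nu(H\cap G)\ge0.9\,\nu(G), \tag{8}$$

*then $\nu(H\setminus J)\le\nu(G)$ for some $J\in\mathcal J$.*

**Proof:** Put $\kappa=1/(80C_0)$, and define $\eta>0$ by $16\eta^2=\kappa^3/20$. For each $H$ satisfying (8), write $H=\{\ell_H>0\}$ with $\|\ell_H\|_H=1$, and let

$$B_H=\{\ell\text{ affine}:\|\ell-\ell_H\|_H\le\eta\}.$$

The Gram matrix of $1,x_1,\ldots,x_d$ under $\nu_H$ has determinant $\det\Sigma_H$. So $B_H$ is an ellipsoid of volume $\omega\eta^{d+1}/v(H)$, where $\omega$ is the volume of the unit ball in $\mathbf R^{d+1}$. By Lemma 4 and the inequality $\Sigma_{H\cap G}\preceq\Sigma_G/0.9$,

$$v(H)\le C^dK\,v(H\cap G)\le C^dK\,v(G).$$

If $\ell\in B_H$, then $\|\ell\|_H\le2$. By Lemma 2, the part of $H$ on which $|\ell|>C\log K$ has measure at most $0.4\,\nu(G)$. Then (8) and (3) give $\|\ell\|_G\le C\log K$. Thus all the $B_H$ lie in a single ellipsoid of volume $\omega(C\log K)^{d+1}/v(G)$. A maximal family $\mathcal H_0$ of halfspaces satisfying (8) with pairwise disjoint $B_H$ therefore has at most $K(C\log K)^{d+1}$ members.

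We claim that if $\ell\in B_H$, then the convex set $L=\{\ell>\kappa\}$ satisfies

$$\nu(H\setminus L)\le\nu(H)/20\qquad\text{and}\qquad\nu(L\setminus H)\le\nu(H)/20. \tag{9}$$

The first inequality holds because

$$\nu_H(\ell\le\kappa)\le\nu_H(\ell_H\le2\kappa)+\eta^2/\kappa^2\le1/20.$$

For the second, consider the log-concave function $f(s)=\nu(L\cap\{\ell_H\le s\})/\nu(H)$. We must bound $f(0)$. Chebyshev's inequality gives

$$f(\kappa/2)-f(0)\le4\eta^2/\kappa^2\qquad\text{and}\qquad f(2)-f(0)\ge1-\tfrac1{20}-\tfrac14\ge\tfrac12.$$

If $f(0)>0$, then log-concavity yields

$$1+\frac1{2f(0)}\le\frac{f(2)}{f(0)}\le\left(\frac{f(\kappa/2)}{f(0)}\right)^{4/\kappa}\le\exp\left(\frac1{20f(0)}\right).$$

This is impossible if $f(0)\ge1/20$, since $e^z\le1+2z$ on $[0,1]$. So (9) holds.

Now let $H$ satisfy (8), and choose $H'\in\mathcal H_0$ with $B_H\cap B_{H'}\ne\emptyset$. Applying (9) to a common element gives $\nu(H')\le2\nu(H)$ and $\nu(H\setminus H')\le0.15\,\nu(H)$. Also $\nu(\ell_{H'}>3)\le\nu(H')/9$. Hence $\nu_H(|\ell_{H'}|\le3)\ge1/2$, and (3) gives $\|\ell_{H'}\|_H\le6C_0$.

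Put $r=6C_0(1+\ln K)$ and $J=\{\ell_{H'}>-r\}$. By Lemma 2,

$$\nu(H\setminus J)\le\nu(H)/K\le\nu(G).$$

The log-concave function $s\mapsto\nu(\ell_{H'}>s)$ equals $\nu(H')$ at $0$ and is at least $\nu(H')/2$ at $\kappa$. So $\nu(J)\le2^{r/\kappa}\nu(H')\le K^C\nu(G)$. Let $\mathcal J$ consist of these halfspaces $J$, one for each $H'\in\mathcal H_0$. □

**Definition 11** *Let $P$ be convex, $\tau>0$ and $K\ge2$, and let $A\subseteq P$ satisfy $D(A)\le K\tau$. A halfspace $H$ is* anchored *(to $A$, in $P$) if*

$$D(H\cap P)\le K\tau\qquad\text{and}\qquad D(H\cap A)\ge\tau.$$

The set $A$ need not be convex. What matters in the next lemma is that the count does not depend on $\tau$.

**Lemma 12** *There is a family $\mathcal J$ of at most $e^{C\Gamma(K)}$ halfspaces, each with $D(J\cap P)\le K^C\tau$, such that every anchored $H$ has $D((H\cap P)\setminus J)\le\tau$ for some $J\in\mathcal J$.*

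**Proof:** Let $\nu$ be the restriction of $D$ to $P$, which we may assume is nonzero, and put $\tau'=\tau/(4K)$. Take a maximal family of anchored halfspaces $H_1,H_2,\ldots$ whose pairwise intersections have $\nu$-measure less than $\tau'$. It has fewer than $n=\lceil2K\rceil$ members, since otherwise

$$D(A)\ge n\tau-\binom n2\tau'>K\tau.$$

By maximality, every anchored $H$ has $\nu(H\cap H_i)\ge\tau'$ for some $i$.

Apply Lemma 5 to each $\nu_{H_i}$ with $y=\tau'/\nu(H_i)\in[1/(4K^2),1/8]$, and intersect the resulting halfspaces with $H_i$. This gives at most $e^{C\Gamma(K)}$ convex sets $G$ with $\nu(G)=\tau'$, and every anchored $H$ has $\nu(H\cap G)\ge0.9\tau'$ for one of them. Now apply Lemma 10 to each $G$, with $4K^2$ in place of $K$, and take the union of the families. □

### 5.2 Halfspaces that miss the sample

**Lemma 13 ([BEHW89])** *For a class of VC-dimension at most $V$, where $V\geq1$, the probability that $n$ independent random points miss some member of probability at least $1/3$ is at most $e^{CV-cn}$.*

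The following is the main step of the upper bound.

**Lemma 14** *In the setting of Definition 11, let $R\subseteq P$ be convex, and draw $m$ points from $D$. With probability at least $1-\delta$, every union $U$ of at most $k$ anchored halfspaces for which $U\cap R$ contains no sample point satisfies*

$$D(U\cap R)\le4k\tau+C\,\frac{k\Gamma(K)+\log(1/\delta)}m.$$

**Proof:** Take $\mathcal J$ from Lemma 12. For each convex $R'\subseteq P$, we define a family $\mathcal G(R')$ that does not depend on the sample. For each $J\in\mathcal J$ and each $y\in\{\tau,2\tau,4\tau,\ldots\}$ with $y\le D(J\cap R')/2$, consider the halfspaces $G$ such that

$$D(G\cap J\cap R')=y\qquad\text{and}\qquad D((G\cap P)\setminus J)\le\tau. \tag{10}$$

Under $D_{J\cap R'}$ they all have the same measure, which is at least $K^{-C}$. Put the subfamily given by Lemma 5 into $\mathcal G(R')$. In total, $|\mathcal G(R')|\le e^{C\Gamma(K)}$.

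Suppose that $H$ is anchored and $u=D(H\cap R')>4\tau$. Take its $J$ from Lemma 12, and take $y\in\{\tau,2\tau,\ldots\}$ with $u/8<y\le u/4$. Since $D(H\cap J\cap R')\ge u-\tau\ge2y$, this $y$ is allowed, and $H$ contains a halfspace satisfying (10). So some $G\in\mathcal G(R')$ satisfying (10) has $D(G\cap H\cap R')\ge0.9y$. The set $W=G\cap R'$ has $y\le D(W)\le2y$. Hence

$$D(W)\ge u/8\qquad\text{and}\qquad D(H\cap W)\ge D(W)/3. \tag{11}$$

Now let $U=H_1\cup\cdots\cup H_k$, with repetitions allowed. Starting from $R_0=R$, process the halfspaces in order. If $D(H_i\cap R_{i-1})\le4\tau$, let $W_i=\emptyset$. Otherwise, let $W_i$ be the set in (11) for $H=H_i$ and $R'=R_{i-1}$. Put $R_i=R_{i-1}\setminus W_i$, which is again convex.

The sets $W_i$ are disjoint, and there are at most $e^{Ck\Gamma(K)}$ possible sequences $(W_1,\ldots,W_k)$. Writing $p=\sum_iD(W_i)$, we have

$$D(U\cap R)\le p+\sum_iD(H_i\cap R_{i-1})\le9p+4k\tau. \tag{12}$$

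Fix a possible sequence with $p>0$. If it arises from a $U$ for which $U\cap R$ contains no sample point, then the sample misses $\bigcup_i(H_i\cap W_i)$. This set has at least a third of the mass of $\bigcup_iW_i$. Because the $W_i$ are fixed and disjoint, sets of this form make up a class of VC-dimension at most $k(d+1)$.

Condition on the number $n$ of sample points in $\bigcup_iW_i$ and apply Lemma 13. The probability that the sequence arises in this way is at most

$$e^{Ckd}\,\mathbf E\,e^{-cn}\le e^{Ckd-cmp}.$$

By a union bound, with probability at least $1-\delta$, every sequence that so arises has $mp\le C(k\Gamma(K)+\log(1/\delta))$. Now use (12). □

The learner will not know $A$, so it needs evidence from the sample that a halfspace is anchored. This comes from a standard ghost sample argument.

**Lemma 15** *Let $s=2(d+1)$, let $\tau>0$, and let $A$ be any measurable set. The probability that $s$ independent points from $D$ all lie in $H\cap A$, for some halfspace $H$ with $D(H\cap A)\le\tau$, is at most $(C\tau D(A))^{s/2}$.*

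**Proof:** Assume that $D(A)>0$ and put $\theta=\tau/D(A)$. Let $q$ be the probability in question when the points are drawn from $D$ conditioned on $A$. Draw $\lfloor s/\theta\rfloor$ more points from this conditional distribution, making $N\ge s/\theta$ in all. By Markov's inequality, with probability at least $q/2$, some halfspace contains the first $s$ points and at most $3s$ points altogether.

By Sauer's lemma, halfspaces cut out at most $(2eN/s)^{s/2}$ subsets of the $N$ points. Under a random ordering, a given subset of size at most $3s$ contains the first $s$ points with probability at most $(3s/N)^s$. So $q\le2(18e\theta)^{s/2}$. Multiplying by $D(A)^s$ gives the lemma. □

### 5.3 The learner

We begin from the distribution-free bound.

**Lemma 16 ([BEHW89, Han16])** *There is a learner for $\mathrm{POLY}_{d,k}$ that, from $m$ examples, has error at most $C(dk\log k+\log(1/\delta))/m$ with probability at least $1-\delta$.*

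**Theorem 17** *Let $D$ be log-concave, and put $\Lambda=k\Gamma(k)+\log(1/\delta)$. There is a learner for $\mathrm{POLY}_{d,k}$ that, from $3m$ examples, has error at most $C\Lambda/m$ with probability at least $1-8\delta$.*

**Proof:** If $k$ is bounded by a constant, or if $\log(1/\delta)>dk\log k$, then Lemma 16 suffices. So we may assume that $k$ is large and $\Lambda\le dk^2$. Let $Q$ be the target, and put

$$\alpha=\Lambda/m,\qquad\tau=\alpha/k^6,\qquad K=2k^7,\qquad s=2(d+1).$$

Then $K\tau=2k\alpha$, and the bound in Lemma 14 is at most $C\alpha$. Split the examples into three samples of size $m$. If some choice below is impossible, the learner outputs an arbitrary hypothesis.

*The first sample.* Run the learner of Lemma 16, and choose $P_1\in\mathrm{POLY}_{d,k}$ within distance $k\alpha/2$ of its output. With probability at least $1-\delta$, that output has error at most $C\alpha\log k\le k\alpha/2$. In that case $P_1$ exists and $\rho_D(P_1,Q)\le k\alpha$. Assume this from now on.

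*The second sample.* Choose $P_2\in\mathrm{POLY}_{d,k}$ that is consistent with this sample and within distance $k\alpha$ of $P_1$. The target is one such polytope. Any choice has $\rho_D(P_2,Q)\le2k\alpha$.

Apply Lemma 14 with $P=R=Q$ and $A=Q\setminus P_1$. The complement of $P_2$ is a union of at most $k$ halfspaces $H$. Each has $D(H\cap Q)\le K\tau$ and contains no positive example. With probability at least $1-\delta$, the anchored ones together cover at most $C\alpha$ of $Q$. Each of the others covers less than $\tau$ of $A$. Hence

$$D\big(Q\setminus(P_1\cup P_2)\big)\le C\alpha. \tag{13}$$

*The third sample.* For each $P\in\{P_1,P_2\}$, we estimate the set $A=P\setminus Q$, which has $D(A)\le K\tau$.

Call a list $H_1,H_2,\ldots$ of at most $k$ halfspaces *admissible* if each $H_i$ contains no positive example and has $D(H_i\cap P)\le K\tau$. The *pieces* of the list are the disjoint sets

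$$V_i=(P\cap H_i)\setminus\bigcup_{j<i}H_j.$$

A piece is *supported* if it contains at least $\max\{s,\,mD(V_i)/2\}$ sample points. The learner chooses an admissible list for which the union $U$ of the supported pieces has measure within $\alpha$ of the supremum over such lists. We claim that, with probability at least $1-3\delta$,

$$D(U\triangle A)\le C\alpha. \tag{14}$$

First, $U$ is large. The halfspaces whose union is the complement of $Q$ form an admissible list, and its pieces partition $A$. The pieces with $mD(V_i)<2s$ have total mass at most $2sk/m\le\alpha$. If there are other unsupported pieces, then their union $V$ contains fewer than $mD(V)/2$ sample points. For a fixed $V$, this has probability at most $e^{-mD(V)/8}$, and there are at most $2^k$ possibilities for $V$. So with probability at least $1-\delta$, we have $D(V)\le8\alpha$, and therefore

$$D(U)\ge D(A)-10\alpha. \tag{15}$$

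Second, apply Lemma 14 with $R=P\cap Q$. With probability at least $1-\delta$, the anchored halfspaces in the chosen list cover at most $C\alpha$ of $P\cap Q$.

Third, consider the supported pieces $V_i$ for which $H_i$ is not anchored, so that $D(H_i\cap A)<\tau$. The sample points in such a piece are negative, so they lie in $H_i\cap A$. Call a set of $s$ sample points *thin* if it lies in $H\cap A$ for some halfspace $H$ with $D(H\cap A)\le\tau$. By Lemma 15, the expected number of thin sets is at most

$$\binom ms(C\tau\cdot2k\alpha)^{s/2}\le\left(\frac{C\Lambda}{d\,k^{5/2}}\right)^s\le e^{-2s}.$$

Disjoint sets of sample points are independent, so the probability that there are $j$ disjoint thin sets is at most $e^{-2sj}$.

If one of the pieces under consideration contains $n$ sample points, then $n\ge s$, and the piece supplies $\lfloor n/s\rfloor\ge n/(2s)$ disjoint thin sets. So, except with probability $e^{-\Lambda}\le\delta$, these pieces contain fewer than $\Lambda$ sample points in all. Because they are supported, their total mass is then at most $2\Lambda/m=2\alpha$.

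The second and third steps give $D(U\setminus A)\le C\alpha$. Since

$$D(U\triangle A)=2D(U\setminus A)+D(A)-D(U),$$

combining this with (15) proves (14).

*The output.* Let $U_1$ and $U_2$ be the sets obtained for $P_1$ and $P_2$. The learner outputs

$$(P_1\setminus U_1)\cup(P_2\setminus U_2).$$

By (14), each $P_i\setminus U_i$ is within distance $C\alpha$ of $P_i\cap Q$. By (13), the output is within distance $C\alpha$ of $Q$. The failure probabilities sum to at most $8\delta$. □

Replacing $\delta$ by $\delta/8$ and taking $m=\lceil C\Lambda/\epsilon\rceil$ gives the first bound of Theorem 1. When $k\le2^{d^{1/9}}$, the term $k\log k$ is at most $dk$, so Lemmas 8 and 9 complete the proof of the theorem.

We have not tried to optimize the exponent $1/9$, and we leave open the exact sample complexity for larger $k$. Our learner uses its knowledge of $D$. We do not know whether one learner attains (2) against all log-concave distributions at once.
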